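\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\eqdef}{\triangleq}

\title{Submultiplicative Glivenko-Cantelli Classes\\ and Their Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Submultiplicative Glivenko-Cantelli Theorem of Alon et al.\ says that, for
$0<\alpha<1$, a large enough sample from any distribution $\mu$ on the line estimates
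the probability of every half-line $A$ to within $\eps\cdot\mu(A)^\alpha$.
The same statement fails for some classes of VC dimension one.

We show that it holds for a class of events exactly when the class has a finite star
number. For every such class and every $\alpha$, we determine the sample complexity up
to a factor that depends only on $\alpha$.

There are three regimes. For $\alpha>1/2$, the star number alone determines the sample
complexity. At $\alpha=1/2$, the eluder dimension enters as well. For $\alpha<1/2$, the
answer is given by the VC dimension $d$ and by the largest numbers of $k$-element traces
for $k\le d$.
\end{abstract}

\section{Introduction}

Empirical frequencies are the simplest estimates of unknown probabilities.
Let $X_1,\ldots,X_n$ be independent samples from a distribution $\mu$, and let $\mu_n$ be
their empirical distribution. When $\mu$ is over $\R$, write $F$ and $F_n$ for the
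Cumulative Distribution Functions (CDFs) of $\mu$ and $\mu_n$. By the Glivenko-Cantelli
Theorem, $\sup_x|F_n(x)-F(x)|\to0$ almost surely. An additive guarantee of this kind says
little about rare events. \citet{ABGMMY} proved a guarantee that improves as the event
becomes rarer.

\begin{theorem}[\citealp{ABGMMY}]\label{t:source}
Fix $0<\alpha<1$. For $0<\eps,\delta\le1/4$ there is
$n_0=\tilde O\bigl(\eps^{-2}(\eps\delta)^{-\frac{4\alpha}{1-\alpha}}\bigr)$ such that
for every $\mu$ over $\R$ and every $n\ge n_0$, with probability at least $1-\delta$,
\[\forall x:\ |F_n(x)-F(x)|\le\eps\cdot F(x)^\alpha .\]
\end{theorem}

The additive theorem extends from half-lines to all classes of finite VC dimension $d$,
with sample complexity $\Theta\bigl((d+\ln(1/\delta))/\eps^2\bigr)$ for each of them.
\citeauthor{ABGMMY} observed that Theorem~\ref{t:source} has no such extension, since it
fails for the class of singletons. We ask for which classes it does hold, and how many
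samples each of them requires.

Throughout, $\F$ is a class of at least three events in a measurable space
$\X$.\footnote{We make the usual measurability assumption that every member of $\F$ is
the pointwise limit of a sequence from one fixed countable subclass. Passing to this
subclass changes none of the quantities below, so in proofs $\F$ is countable.}
Set
\[\Delta_n\eqdef\sup_{A\in\F}\frac{|\mu_n(A)-\mu(A)|}{\mu(A)^\alpha},\]
with $0/0=0$. The \emph{sample complexity} $n_0(\F,\eps,\delta,\alpha)$ is the least
$n_0$ such that $\Pr[\Delta_n>\eps]\le\delta$ for all $n\ge n_0$ and all $\mu$.

The \emph{trace} of an event $A$ on a sequence $x_1,\ldots,x_m$ (repetitions are allowed)
is the set $\{i:x_i\in A\}$. Besides the VC dimension $d$ of $\F$, we use the following
parameters.
\begin{itemize}
\item $s_k$ is the supremum, over finite sequences, of the number of distinct
$k$-element traces of members of $\F$.
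\item $s\eqdef s_1$ is the \emph{star number}. It is the supremum of the $m$ for which
there are $x_1,\ldots,x_m$ and $A_1,\ldots,A_m\in\F$ with $x_i\in A_j\iff i=j$.
\item $\ell$ is the \emph{eluder dimension}. It is the supremum of the $m$ for which
there are $x_1,\ldots,x_m$ and $A_1,\ldots,A_m\in\F$ with
$x_i\in A_i\setminus\bigcup_{j<i}A_j$.
\end{itemize}
The last two are the versions, centered at the empty set, of known dimensions from
interactive learning \citep{HY,LKFS,Hanneke}. Note that $1\le d\le s\le\ell$.
Half-lines have $d=s=1$ and $\ell=\infty$, whereas the singletons of $\R$ have
$s=\infty$. Our first result says that large stars are the only obstruction.

\begin{theorem}[Submultiplicative Glivenko-Cantelli Classes]\label{t:qual}
Let $\eps,\delta,\alpha\in(0,1)$. Then $n_0(\F,\eps,\delta,\alpha)$ is finite if and
only if $s$ is finite.
\end{theorem}

Our main result gives the sample complexity of each such class. Define
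\[\sigma\eqdef\max_{1\le k\le d}\ k^{\frac{1-\alpha}{\alpha}}\cdot s_k^{1/k}.\]

\begin{theorem}[Optimal Submultiplicative Glivenko-Cantelli Bound]\label{t:main}
There is an absolute constant $\eps_0>0$ such that for every $0<\alpha<1$, every $\F$
with $s<\infty$, and all $0<\eps\le\eps_0$ and $0<\delta\le1/20$,
\[
n_0(\F,\eps,\delta,\alpha)\asymp
\begin{cases}
\dfrac{d+\ln(1/\delta)}{\eps^2}
+\dfrac{(s/\delta+\sigma)^{\frac{\alpha}{1-\alpha}}}{\eps^{\frac1{1-\alpha}}}
&\text{if }\alpha<1/2,\\[3ex]
\dfrac{s/\delta+\ln\min\{\ell,\ln(1/\eps)\}}{\eps^2}&\text{if }\alpha=1/2,\\[3ex]
\dfrac{(s/\delta)^{\frac{\alpha}{1-\alpha}}}{\eps^{\frac1{1-\alpha}}}
&\text{if }\alpha>1/2,
\end{cases}
\]
where $\asymp$ denotes equality up to factors that depend only on $\alpha$.
\end{theorem}

The lower bound holds for each individual class, and no logarithmic factors are hidden.
For half-lines $\sigma=1$, and the exponents of both $\eps$ and $\delta$ in
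Theorem~\ref{t:source} improve for every $\alpha$. For instance, at $\alpha=1/2$ the
bound $\tilde O(\eps^{-6}\delta^{-4})$ becomes
$\Theta\bigl(\eps^{-2}(1/\delta+\ln\ln(1/\eps))\bigr)$.
Our estimates also allow $\alpha$ to tend to $1$ with $n$, and locate a transition that
\citeauthor{ABGMMY} left open (Corollary~\ref{c:cdf}).

The next example shows that $\sigma$ cannot be replaced by a function of $d$, $s$
and $\ell$.

\begin{example}
Take $\alpha=1/3$, $\delta=1/20$, $d\ge2$ and $m\ge d^4$. Let $\F_1$ consist of the
subsets of $[m]$ of size at most $d$. Let $\F_2$ consist of the singletons of $[m]$ and
the subsets of $[d]$. Both have VC dimension $d$ and $s=\ell=m$.
For $\F_1$ we have $s_d\ge\binom md$, which together with \eqref{eq:sigma} below gives
$\sigma=\Theta(md)$. For $\F_2$, Lemma~\ref{l:FT} applied to the subsets of $[d]$ gives
$s_k\le m+(2ed/k)^k$ for $k\le d$, so $\sigma=\Theta(m)$. The two sample complexities are
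\[\Theta\Bigl(\frac d{\eps^2}+\frac{\sqrt{md}}{\eps^{3/2}}\Bigr)
\qquad\text{and}\qquad
\Theta\Bigl(\frac d{\eps^2}+\frac{\sqrt{m}}{\eps^{3/2}}\Bigr).\]
\end{example}

\paragraph{An application to revenue learning.}
Theorem~\ref{t:source} was used to estimate the revenues of all prices for one good, when
valuations are unbounded but have a finite moment of order greater than one.
Theorem~\ref{t:main} reduces the number of samples in that application, and extends it to
a seller who also chooses which of several goods to offer.

\subsection{Related work}

\paragraph{Weighted empirical CDFs.}
For half-lines, the behavior of $\Delta_n$ as $n$ grows is a classical subject. See
\citet{Daniels} for $\alpha=1$, \citet{Eicker} and \citet{Jaeschke} for the iterated
logarithm at $\alpha=1/2$, and \citet{Mason} for general exponents. \citet{BM} give sharp
finite-sample, variance-dependent bounds for the CDF, including at its extreme values,
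and show that their $\ln\ln n$ term is needed. We do not claim the dependence on $n$ for
half-lines as new. Our contribution is the joint dependence on the class, the accuracy
and the confidence.

\paragraph{Ratio-type bounds for classes of events.}
The closest works are those of \citet{Alexander} and \citet{GK}. They study weighted
empirical processes under a fixed distribution. For VC classes, their bounds involve the
capacity function $\mu\bigl(\bigcup\{A:\mu(A)\le p\}\bigr)/p$, whose supremum over $\mu$
and $p$ is the star number \citep{HY}. Theorem~\ref{t:qual} is thus close to what these
works give when combined. Theorem~\ref{t:main} requires more: the two classes in the
example have the same VC dimension and worst-case capacity, but different sample
complexities.

Relative deviation inequalities \citep{AST,CGM,Portier} hold for all VC classes. When
solved for $\mu_n(A)-\mu(A)$, they contain an additive term of order at least $1/n$, and
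so they do not bound~$\Delta_n$.

\paragraph{Techniques.}
For events that are not too rare, we use the method of \citet{GK}, which slices the class
by probability and applies Talagrand's inequality to each slice. For rare events we count
traces, using the sampling argument of \citet{CS} and an extremal bound of \citet{FP} and
\citet{FT}. The main new step is the matching lower bound in terms of $\sigma$
(Claim~\ref{c:sigma}). It turns an extremal family of traces, on a sequence of arbitrary
length, into a distribution that is hard at a prescribed sample size.

\subsection{Paper organization}
Section~\ref{sec:rev} gives the application to revenues. Section~\ref{sec:GC} states and
proves two-sided bounds on $\Delta_n$, and Section~\ref{sec:disc} discusses what remains
open. The appendices derive Theorems~\ref{t:qual} and~\ref{t:main} from these bounds and
prove two auxiliary lemmas.

\section{Uniform Convergence of Revenues for Several Goods}\label{sec:rev}

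\subsection{Model}
There are $m$ goods. A consumer wants at most one of them, and her valuations
$V=(V_1,\ldots,V_m)$ are drawn from a distribution $\mu$ on $[0,\infty)^m$, with arbitrary
correlations. The seller offers a nonempty set $S\subseteq[m]$ of goods at a common price
$p\ge0$. A sale takes place on the event $A_{S,p}\eqdef\{v:\max_{i\in S}v_i\ge p\}$.
The true and empirical revenues are $r(S,p)\eqdef p\cdot\mu(A_{S,p})$ and
$r_n(S,p)\eqdef p\cdot\mu_n(A_{S,p})$.

\subsection{A bound on the sample size}

\begin{theorem}\label{t:rev}
Assume that $\E[\max_iV_i^{1+\theta}]\le H$ for some $\theta>0$. Let
$\eta\eqdef\eps/H^{\frac1{1+\theta}}\le\eps_0$ and $\delta\le1/20$. If $\theta\ne1$, then
\[O_\theta\biggl(\frac{m+\ln(1/\delta)}{\eta^2}
+\Bigl(\frac{m}{\delta\,\eta^{1+\theta}}\Bigr)^{1/\theta}\biggr)\]
samples suffice to have $\sup_{S,p}|r_n(S,p)-r(S,p)|\le\eps$ with probability at least
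$1-\delta$. If $\theta=1$, the same holds after adding $O(\eta^{-2}\ln\ln(1/\eta))$.
\end{theorem}

For $m=1$, the bound of \citet{ABGMMY} is
$\tilde O\bigl(\eta^{-2}(\eta\delta)^{-4/\theta}\bigr)$. The reduction that opens the
proof is theirs.

\begin{proof}
Let $\alpha=1/(1+\theta)$ and $\F=\{A_{S,p}\}$. Markov's inequality gives
$p\cdot\mu(A_{S,p})^\alpha\le H^\alpha$, so it suffices that $\Delta_n\le\eta$.

In a star, each point belongs to its own event because of some coordinate. If two points
used the same coordinate, then one with the larger value in it would belong to both
events. Hence $d\le s\le m$. Now apply Theorem~\ref{t:main}. When $\theta>1$,
inequality~\eqref{eq:sigma} below gives $\sigma\le2em^\theta$, so the contribution of
$\sigma$ is $O_\theta(m/\eta^2)$.
\end{proof}

\section{Submultiplicative Glivenko-Cantelli for General Classes}\label{sec:GC}

In this section $s<\infty$ and $0<\alpha<1$. The letters $c$ and $C$ denote positive
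absolute constants, which may change from line to line. Let $\eps_n=\eps_n(\F,\delta,\alpha)$
be the least $\eps$ such that $\Pr[\Delta_n>\eps]\le\delta$ for all $\mu$. With the
convention $1/0=\infty$, put
\[t\eqdef\ln(1/\delta),\qquad \gamma\eqdef|1/2-\alpha|,\qquad
L\eqdef\ln\min\{\ell,\ \ln n,\ 1/\gamma\}.\]
Put $K\eqdef\min\{s/d,1/\gamma\}$ if $\alpha<1/2$, and $K\eqdef1$ otherwise.
Theorems~\ref{t:qual} and~\ref{t:main} are deduced from the following estimate in
Appendix~\ref{app:main}.

\begin{theorem}\label{t:rate}
If $\delta\le1/20$ and $n\ge d+t$, then
\begin{align}
\eps_n&\le C\biggl(\sqrt{\frac{Kd+t}n}+\frac{(s/\delta)^\alpha+\sigma^\alpha}{n^{1-\alpha}}
+\frac{\sqrt L}{n^{\min\{1/2,\,1-\alpha\}}}\biggr),\label{eq:upper}\\
\eps_n&\ge c\biggl(\sqrt{\frac{d+t}n}+\frac{(s/\delta)^\alpha+\alpha\sigma^\alpha}{n^{1-\alpha}}
+\frac{\sqrt L}{n^{\min\{1/2,\,1-\alpha\}}}\biggr).\label{eq:lower}
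\end{align}
\end{theorem}

Since the constants are absolute, $\alpha$ may depend on $n$. For CDFs, \citet{ABGMMY}
showed that the submultiplicative bound holds with probability tending to one when
$1-\alpha\ge c_1\ln\ln n/\ln n$, and that it can fail with constant probability when
$1-\alpha\le c_2/\ln n$. They asked about the range in between. The second item below
answers this for every class. (For CDFs alone, the answer can also be derived from the
identity of \citealp{Daniels}.)

\begin{corollary}\label{c:cdf}
\leavevmode
\begin{enumerate}
\item For half-lines, $\delta\le1/20$ and $n\ge1+t$, uniformly in $0<\alpha<1$,
\[\eps_n=\Theta\biggl(\sqrt{\frac{\ln(1/\delta)}n}+\frac1{\delta^\alpha n^{1-\alpha}}
+\frac{\sqrt{\ln\min\{\ln n,1/\gamma\}}}{n^{\min\{1/2,\,1-\alpha\}}}\biggr).\]
\item Fix $\F$ with $s<\infty$ and $\eps>0$, and let $\alpha=\alpha(n)\in[3/4,1)$. Then
$\sup_\mu\Pr[\Delta_n>\eps]\to0$ if and only if $(1-\alpha(n))\ln n\to\infty$.
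\end{enumerate}
\end{corollary}

\begin{proof}
For half-lines $d=s=\sigma=K=1$ and $\ell=\infty$, which gives the first item.
For the second, we have $L\le\ln4$ and $d+t\le s/\delta$, and $\sigma\le2es$ by
\eqref{eq:sigma} below. Hence $\eps_n=\Theta\bigl((s/\delta)^\alpha/n^{1-\alpha}\bigr)$.
This is eventually at most $\eps$ for every fixed $\delta$ if and only if
$n^{1-\alpha}\to\infty$.
\end{proof}

In the proof of Theorem~\ref{t:rate} it is convenient to work with counts. Write
\[N(A)\eqdef n\mu_n(A),\qquad\lambda(A)\eqdef n\mu(A),\qquad
W(A)\eqdef\frac{|N(A)-\lambda(A)|}{\lambda(A)^\alpha},\]
so that $\sup_AW(A)=n^{1-\alpha}\Delta_n$. Let $\rho\eqdef n^\gamma$ if $\alpha<1/2$, and
$\rho\eqdef1$ otherwise. The last term in \eqref{eq:upper} and \eqref{eq:lower} is then
$\rho\sqrt L/n^{1-\alpha}$.

\subsection{Counting traces}

The first lemma is known, and we include its short proof.

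\begin{lemma}[\citealp{FP,FT}]\label{l:FT}
On any finite sequence, $\F$ has at most $\binom{s+k}k$ traces of size at most $k$.
\end{lemma}

\begin{proof}
List these traces as $T_1,\ldots,T_M$ by nondecreasing size, so that
$T_j\not\subseteq T_i$ for $j>i$. Let $B_i$ be an inclusion-minimal set that is disjoint
from $T_i$ and meets every $T_j$ with $j>i$. By minimality, for each $b\in B_i$ some $T_j$
meets $B_i$ exactly in $b$. Hence $|B_i|\le s$. The skew Bollob\'as inequality
\citep{Frankl} states that $M\le\binom{s+k}k$ whenever $|T_i|\le k$, $|B_i|\le s$,
$T_i\cap B_i=\emptyset$, and $T_j\cap B_i\ne\emptyset$ for all $j>i$.
\end{proof}

It follows that $s_k^{1/k}\le\min\{s+1,\,e(s+k)/k\}$. Since $d\le s$, this gives
\begin{equation}\label{eq:sigma}
s\le\sigma\le2es\cdot\max\bigl\{1,d^{\frac{1-2\alpha}\alpha}\bigr\}.
\end{equation}
Say that a family of sets \emph{covers} a set $I$ if one of its members contains $I$.

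\begin{lemma}\label{l:shadow}
For $1\le j\le k$, a family of $k$-element traces on a sequence covers at most $2^ks_j$
sets of size $j$.
\end{lemma}

\begin{proof}
Keep each index independently with probability $1/2$. A covered set of size $j$ becomes a
trace on the resulting subsequence with probability at least $2^{-k}$, and there are never
more than $s_j$ traces of this size.
\end{proof}

The next lemma explains why only $k\le d$ appears in the definition of $\sigma$.

\begin{lemma}\label{l:allk}
For every $k\ge1$,
\[k^{1-\alpha}(s_k/\delta)^{\alpha/k}\le C\bigl((s/\delta)^\alpha+\sigma^\alpha+k^{1-\alpha}\bigr).\]
\end{lemma}

\begin{proof}
The case $k=1$ is immediate. If $2\le k\le\alpha t$, then $k\le e^{\alpha t/2}$, and the
left-hand side is at most $k(2s)^\alpha e^{\alpha t/2}\le2(s/\delta)^\alpha$.
So assume that $k>\alpha t$, which gives $\delta^{-\alpha/k}\le e$. For $k\le d$, the
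lemma now follows from the definition of $\sigma$.

Let $k>d$, and take a family of $s_k$ traces of size $k$. A finite family shatters at
least as many sets as it has members \citep{Pajor}. Each shattered set is covered and has
size at most $d$. By Lemma~\ref{l:shadow},
$s_k\le1+2^k\sum_{j=1}^ds_j\le4^ks_j$ for some $1\le j\le d$. With $u=j/k$,
\[k^{1-\alpha}s_j^{\alpha/k}\le k^{1-\alpha}\bigl(\sigma^\alpha j^{\alpha-1}\bigr)^u
=(\sigma^\alpha)^u\,(k^{1-\alpha})^{1-u}\,u^{-u(1-\alpha)}
\le2\max\{\sigma^\alpha,k^{1-\alpha}\}.\qedhere\]
\end{proof}

\subsection{The upper bound}

Fix $\mu$. We use two probabilistic estimates. The first bounds the chance that a rare
event contains $k$ samples.

\begin{lemma}\label{l:rare}
For $1\le k\le n$ and $0<p\le1/2$,
\[\Pr\bigl[\exists A\in\F:\ \mu(A)\le p,\ N(A)\ge k\bigr]\le s_k\Bigl(\frac{4enp}k\Bigr)^k.\]
\end{lemma}

\begin{proof}
Let $q$ be the probability that $k$ independent samples all lie in some $A\in\F$ with
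$\mu(A)\le p$. The probability in the lemma is at most $\binom nkq\le(en/k)^kq$.

To bound $q$, draw $m=k+\lfloor k/p\rfloor$ samples and fix $k$ of the indices. With
probability $q$, the corresponding samples lie in such an event. Take the first one in an
enumeration of $\F$. The other samples all miss it with conditional probability at least
$(1-p)^{k/p}\ge4^{-k}$, and then the fixed indices form a trace. Taking the expected
number of $k$-element traces gives $s_k\ge\binom mk4^{-k}q\ge(4p)^{-k}q$.
\end{proof}

The second estimate controls all events below a given probability. For $r\ge1$, define
the nonincreasing function
\[D(r)\eqdef\min\{s,\ d\ln(e+n/r)\}.\]

\begin{lemma}\label{l:scale}
For $r\ge1$ and $u>0$, with probability at least $1-e^{-u}$, every $A\in\F$ with
$\lambda(A)\le r$ satisfies
\[|N(A)-\lambda(A)|\le C\Bigl(\sqrt{r\,(D(r)+u)}+D(r)+u\Bigr).\]
\end{lemma}

Lemma~\ref{l:scale} is proven in Appendix~\ref{app:scale}.

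\begin{proof}[Proof of \eqref{eq:upper}]
Let $h\eqdef D(d)+t$. Then $\max\{d,e\}\le h\le s+t\le s/\delta$, and $D(r)+t\le h$ for
all $r\ge h$. Let $G\eqdef n^\gamma\sqrt{Kd+t}$ if $\alpha<1/2$, and
$G\eqdef(s/\delta)^\alpha$ otherwise. We first check that
\begin{equation}\label{eq:G}
h^{1-\alpha}\le CG,\qquad\text{and}\qquad
r^{1/2-\alpha}\sqrt{D(r)+t}\le CG\quad\text{for }h\le r\le n.
\end{equation}
If $\alpha\ge1/2$, both left-hand sides are at most $h^{1-\alpha}\le(s/\delta)^\alpha$.
Let $\alpha<1/2$. For $x\ge1$ and $0<a\le1/2$ we have $\ln(e+x)\le2x^a/a$. Hence
$D(r)\le2Kd(n/r)^\gamma$ for $1\le r\le n$, which gives the second inequality. Also
$D(d)\le4\sqrt{nd}$, and so
\[D(d)^{1+2\gamma}\le2Kd(n/d)^\gamma\cdot4(nd)^\gamma=8Kd\,n^{2\gamma}.\]
Since $t^{1+2\gamma}\le t\,n^{2\gamma}$ and $1+2\gamma=2(1-\alpha)$, the first inequality
follows as well.

Call $A\in\F$ \emph{light} if $\lambda(A)<h$, and \emph{heavy} otherwise. We treat the two
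kinds separately.

\begin{claim}\label{c:light}
With probability at least $1-2\delta/3$, every light $A$ satisfies
$W(A)\le C\bigl((s/\delta)^\alpha+\sigma^\alpha+G\bigr)$.
\end{claim}

\begin{proof}
By Lemma~\ref{l:scale} with $r=h$ and $u=t+\ln3$, with probability at least $1-\delta/3$
every light $A$ has $N(A)\le Ch$. For each $k\le n$, apply Lemma~\ref{l:rare} with
$p=\frac k{16en}(\delta/s_k)^{1/k}$. The failure probabilities sum to at most
$\sum_k4^{-k}\delta\le\delta/3$. Outside these failures,
\[N(A)=k\ge1\quad\Longrightarrow\quad\lambda(A)>\frac k{16e}(\delta/s_k)^{1/k}.\]
Now let $A$ be light. If $N(A)\le\lambda(A)$, then $W(A)\le h^{1-\alpha}$. Otherwise
$N(A)=k$ with $1\le k\le Ch$, and Lemma~\ref{l:allk} gives
\[W(A)\le\frac k{\lambda(A)^\alpha}\le16e\,k^{1-\alpha}(s_k/\delta)^{\alpha/k}
\le C\bigl((s/\delta)^\alpha+\sigma^\alpha+h^{1-\alpha}\bigr).\]
In both cases the claim follows from \eqref{eq:G}.
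\end{proof}

\begin{claim}\label{c:heavy}
With probability at least $1-\delta/3$, every heavy $A$ satisfies
$W(A)\le C\bigl(G+\rho\sqrt L\bigr)$.
\end{claim}

\begin{proof}
Place $A$ in level $i\ge0$ if $he^i\le\lambda(A)<he^{i+1}$. Let $i_1<\cdots<i_m$ be the
nonempty levels. Since $h\ge e$, we have $m\le\ln n$. We also have $m\le2\ell$. Indeed,
choose one event from each nonempty level of a given parity, in increasing order. As
$e^{i-1}+e^{i-3}+\cdots<e^i$, each chosen event has larger measure than the union of its
predecessors, and so contains a point outside this union.

Let $r_j\eqdef he^{i_j}$ and $b_j\eqdef\min\{j,m+1-j\}$. Then
\begin{equation}\label{eq:levels}
he^{b_j-1}\le r_j\le ne^{1-b_j}.
\end{equation}
For each $j$, apply Lemma~\ref{l:scale} with $r=er_j$ and $u=t+\ln(10b_j^2)$. Each value
of $b_j$ occurs at most twice, so the failure probabilities sum to at most
$\pi^2\delta/30\le\delta/3$. By \eqref{eq:levels},
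$D(er_j)+u\le h+\ln(10b_j^2)\le Cr_j$. Hence every $A$ in level $i_j$ satisfies
\[W(A)\le Cr_j^{1/2-\alpha}\Bigl(\sqrt{D(r_j)+t}+\sqrt{\ln b_j}\Bigr)
\le C\Bigl(G+\rho\,e^{-\gamma b_j}\sqrt{\ln b_j}\Bigr),\]
where we used \eqref{eq:G} and \eqref{eq:levels}. Finally, $\ln b_j\le\ln m$ and
$\ln b_j\le\ln(1/\gamma)+\gamma b_j$, so $e^{-2\gamma b_j}\ln b_j\le L+1$.
Since $\rho\le G$, the claim follows.
\end{proof}

\noindent
Combining Claims~\ref{c:light} and~\ref{c:heavy} and dividing by $n^{1-\alpha}$
gives~\eqref{eq:upper}.
\end{proof}

\subsection{The lower bound}

Inequality~\eqref{eq:lower} follows from the four claims below, one for each of its
terms. To prove that $\eps_n\ge y$, it suffices to find $\mu$ with
$\Pr[\Delta_n\ge y]>\delta$. We use the Paley--Zygmund inequality,
$\Pr[Z\ge a\,\E Z]\ge(1-a)^2(\E Z)^2/\E Z^2$ for $Z\ge0$ and $0<a<1$. We also use two
standard consequences of it, which are proven in Appendix~\ref{app:binom}.

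\begin{lemma}\label{l:binom}
Let $Y$ be a binomial random variable with variance $v\ge1/2$.
\begin{enumerate}
\item $\Pr\bigl[|Y-\E Y|\ge\sqrt v/2\bigr]>1/10$.
\item If $120\le u\le4v$, then each of the events $Y-\E Y\ge\sqrt{uv}/50$ and
$Y-\E Y\le-\sqrt{uv}/50$ has probability greater than $e^{-u}$.
\end{enumerate}
\end{lemma}

The first claim is the classical lower bound for the additive error, which never
exceeds $\Delta_n$.

\begin{claim}\label{c:vc}
$\eps_n\ge c\sqrt{(d+t)/n}$.
\end{claim}

\begin{proof}
Take $A\in\F\setminus\{\emptyset,\X\}$ and $\mu$ with $\mu(A)=1/2$. Lemma~\ref{l:binom},
applied to $N(A)$, gives $\eps_n\ge c/\sqrt n$, and also $\eps_n\ge c\sqrt{t/n}$ if
$t\ge120$. It remains to show that $\eps_n\ge c\sqrt{d/n}$ when $d\ge2$.

Let $\mu$ be uniform on $d$ shattered points. The number of samples at each point has
variance $v\ge n/(2d)\ge1/2$. The expected fraction of points at which this number
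deviates from its mean by at least $\sqrt v/2$ exceeds $1/10$. So with probability greater
than $1/20$, this fraction is at least $1/20$. At least half of these points deviate in
the same direction. An event $A$ that cuts out exactly those points has
$|N(A)-\lambda(A)|\ge d\sqrt v/80\ge c\sqrt{nd}$.
\end{proof}

\begin{claim}\label{c:star}
$n^{1-\alpha}\eps_n\ge(s/\delta)^\alpha/8$.
\end{claim}

\begin{proof}
Let $m=\max\{1,s-1\}\ge s/2$. There are a star $(x_i,A_i)_{i\le m}$ and a point $z$ outside
all of its events. For $s\ge2$, take $z$ to be the last point of a largest star. For $s=1$,
use any $A_1\in\F\setminus\{\emptyset,\X\}$. Give each $x_i$ mass $2\delta/(nm)$, and give
the rest to $z$. With probability at least $1-e^{-2\delta}>\delta$, some $x_i$ is sampled.
Then $N(A_i)\ge1$ and $\lambda(A_i)=2\delta/m\le1/2$, so
$W(A_i)\ge\frac12\bigl(\frac m{2\delta}\bigr)^\alpha$.
\end{proof}

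\begin{claim}\label{c:sigma}
$n^{1-\alpha}\eps_n\ge c\,\alpha\sigma^\alpha$.
\end{claim}

\begin{proof}
For $\alpha\ge1/2$ this follows from \eqref{eq:sigma} and Claim~\ref{c:star}, so let
$\alpha<1/2$. Let $k\le d$ attain the maximum that defines $\sigma$. Put
$\kappa\eqdef s_k^{1/k}$ and $B\eqdef e^{1/\alpha}>e^2$, so that
$\sigma^\alpha=k^{1-\alpha}\kappa^\alpha$.
If $k<50/\alpha$, then $\alpha\sigma^\alpha\le100s^\alpha$, and Claim~\ref{c:star}
suffices. If $\kappa<12B^4$, then
$\sigma^\alpha\le12e^4d^{1-\alpha}\le12e^4n^{1-\alpha}\sqrt{d/n}$, and Claim~\ref{c:vc}
suffices. We may therefore assume that
\[k\ge50/\alpha\qquad\text{and}\qquad\kappa\ge12B^4.\]

Take a family of $\kappa^k$ traces of size $k$ on a sequence $x_1,\ldots,x_m$. By the
choice of $k$, for $1\le j\le k$ we have
$s_j\le\kappa^j(k/j)^{j(1-\alpha)/\alpha}\le\kappa^je^{k(1-\alpha)/\alpha}$.
By Lemma~\ref{l:shadow},
\begin{equation}\label{eq:cover}
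\text{the family covers at most $B^k\kappa^j$ sets of size $j$.}
\end{equation}
This remains true as members are deleted. Since $m\ge k+1$, some index $z$ is missed by at
least a $1/(k+1)\ge2^{-k}$ fraction of the members. Delete the members that contain $z$.
For a covered set $I$, let $\Gamma(I)$ be the union of the current members that
contain $I$. Thus $I\cup\{i\}$ is covered exactly when $i\in\Gamma(I)$.

Our goal is a large set $V$ of indices within which a covered set can be extended many
times, each time by any one of a constant fraction of the indices.

\emph{Step 1: pruning.}
Let $b\eqdef\lfloor k/2\rfloor$. As long as some covered set $I$ of size $b$ has
$|\Gamma(I)|<k\kappa/B^4$, delete all members that contain $I$. One such step deletes at
most
\[\binom{|\Gamma(I)|}{k-b}\le\Bigl(\frac{2e\kappa}{B^4}\Bigr)^{k-b}\le\kappa^{k-b}B^{-3k/2}\]
members, and no $I$ is used twice. By \eqref{eq:cover}, all steps together delete at most
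$\kappa^kB^{-k/2}<2^{-k}\kappa^k$ members. So the family remains nonempty. From now on,
``covered'' and $\Gamma$ refer to this final family.

\emph{Step 2: choosing $V$.}
For $0\le j\le k$, let $g(j)$ be the minimum of $|\Gamma(I)|$ over covered sets of
size $j$. The function $g$ is nonincreasing, and $g(b)\ge k\kappa/B^4>k$. Let
$a\eqdef\lceil k/4\rceil$. A covered set of size $a$ can be built one index at a time,
with at least $g(a)-k$ choices at each step. By \eqref{eq:cover},
\[(g(a)-k)^a\le a!\,B^k\kappa^a\le(k\kappa B^4)^a.\]
Hence $g(a)\le k\kappa B^5\le e^{9/\alpha}g(b)$. Let $u\eqdef\lceil9/\alpha\rceil$ and
$r\eqdef\lfloor(b-a)/u\rfloor$. Since $b-a\ge k/5$ and $u\le10/\alpha$, we have
$(b-a)/u\ge\alpha k/50\ge1$, and so $r\ge\max\{1,\alpha k/100\}$. The product of the ratios
$g(j)/g(j+r)$ over $j=a,a+r,\ldots,a+(u-1)r$ is at most $e^u$. Fix one such $j$ with
$g(j+r)\ge g(j)/3$. Fix a covered set $I_0$ of size $j$ such that $V\eqdef\Gamma(I_0)$ has
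size $g(j)$. Then $|V|\ge k\kappa/B^4$, and
\begin{equation}\label{eq:extend}
\Gamma(I)\subseteq V\ \text{ and }\ |\Gamma(I)|\ge|V|/3
\quad\text{for every covered $I\supseteq I_0$ with $|I|\le j+r$.}
\end{equation}

\emph{Step 3: the distribution.}
Note that $r\le d\le n$. Let $i$ be uniform in $V$ with probability $r/n$, and equal to $z$
otherwise. Let $\mu$ be the distribution of $x_i$. Generate the sample by drawing $n$ such
indices, one at a time, and start with $I=I_0$. \emph{Accept} a draw if its index lies in
$\Gamma(I)$, and then add this index to $I$ (it may be there already). Stop accepting
after $r$ acceptances. The set $I$ stays covered throughout.

By \eqref{eq:extend}, until we stop, each draw is accepted with conditional probability at
least $r/(3n)$. So the number of acceptances stochastically dominates $\min\{r,Y\}$, where
$Y\sim\mathrm{Bin}(n,r/(3n))$. Since $\E Y=r/3\ge1/3$, we have $\E Y^2\le4(\E Y)^2$. By
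Paley--Zygmund, with probability at least $1/16>\delta$ there are at least $r/6$
acceptances.

In this case, take a member $T$ that contains the final $I$, and an event $A\in\F$ whose
trace is $T$. Then $N(A)\ge r/6$. Since $z\notin T$, we also have
$\lambda(A)\le rk/|V|\le rB^4/\kappa\le r/12$. Therefore
\[W(A)\ge\frac r{12}\Bigl(\frac\kappa{rB^4}\Bigr)^\alpha
=\frac{r^{1-\alpha}\kappa^\alpha}{12e^4}\ge\frac{\alpha\sigma^\alpha}{1200e^4}.\qedhere\]
\end{proof}

The last claim adapts the usual lower bound argument for the law of the iterated logarithm
to events that need not be nested.

\begin{claim}\label{c:eluder}
$n^{1-\alpha}\eps_n\ge c\,\rho\sqrt L$.
\end{claim}

\begin{proof}
Claims~\ref{c:vc} and~\ref{c:star} give $n^{1-\alpha}\eps_n\ge c\rho$, so we may assume
that $L$ exceeds a large absolute constant. Then $J\eqdef\lfloor e^L/2\rfloor$ satisfies
\[J+1\le\ell,\qquad J\gamma\le1/2,\qquad4^J\le n^{\ln2}\le n/16,\qquad
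\ln J\ge\max\{120,L/2\}.\]
Take $(x_i,A_i)_{i\le J+1}$ as in the definition of $\ell$. For $i\le J$, let
$y_i\eqdef2^{i-J-4}n$ if $\alpha<1/2$, and $y_i\eqdef2^{i+J}$ otherwise. In both cases
$y_i\ge2^J$, $\sum_iy_i\le n/8$, and $y_i^{1/2-\alpha}\ge\rho/8$. Give $x_i$ mass $y_i/n$,
and give the rest to $x_{J+1}$. The event $A_i$ contains $x_i$ and no later point, so
$\lambda(A_i)\le2y_i$.

Let $N_i$ be the number of samples equal to $x_i$. Condition on values of
$N_1,\ldots,N_{i-1}$ whose sum is at most $n/2$. Then $N_i$ is binomial, with at least
$n/2$ trials and success probability in $[y_i/n,1/7]$. So its variance is at least $y_i/4$.
Moreover, $N(A_i)-\lambda(A_i)$ differs from $N_i$ by a quantity that is now fixed. By
Lemma~\ref{l:binom} with $u=\ln J$ and the appropriate sign, with conditional probability
at least $1/J$,
\[|N(A_i)-\lambda(A_i)|\ge\sqrt{y_i\ln J}/100.\]
The probability that this fails for all $i\le J$ while $\sum_{i\le J}N_i\le n/2$ is thus
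at most $(1-1/J)^J\le1/e$. By Markov's inequality, $\sum_{i\le J}N_i>n/2$ has probability
at most $1/4$. So with probability at least $3/4-1/e>\delta$, some $i$ has
$W(A_i)\ge y_i^{1/2-\alpha}\sqrt{\ln J}/200\ge c\rho\sqrt L$.
\end{proof}

This completes the proof of Theorem~\ref{t:rate}.

\section{Discussion}\label{sec:disc}

For each fixed exponent, the sample complexity of submultiplicative uniform convergence is
determined, up to constants, by the trace counts $s_1,\ldots,s_d$ and the eluder dimension.

A gap remains when $\alpha$ varies. The two bounds in Theorem~\ref{t:rate} match up to
absolute constants for all $\alpha\ge1/2$, and for half-lines at all $\alpha$. For general
classes they may differ by a factor of order $1/\alpha$ as $\alpha\to0$, and by a factor
of order $\sqrt K$ as $\alpha$ increases to $1/2$. We have not determined the exact
dependence in these two limits.

It would also be interesting to treat classes of real-valued functions. This could extend
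Theorem~\ref{t:rev} to mechanisms in which different consumers pay different amounts.

\appendix

\section{Proofs of Theorems~\ref{t:qual} and~\ref{t:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{t:qual}]
If $s<\infty$, then $\eps_n\to0$ by \eqref{eq:upper}, applied with $\min\{\delta,1/20\}$
in place of $\delta$. If $s=\infty$, fix $n$ and let $\mu$ be uniform on the points of a
star of size $m$. Every event of the star has measure $1/m$, and one of them contains
$X_1$. So with probability one, $\Delta_n\ge m^\alpha(1/n-1/m)$, which exceeds $\eps$ for
large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $c\le1/2$ be the constant in \eqref{eq:lower}, and set $\eps_0\eqdef c^2$. At
$n=\lceil d+t\rceil$ we have $\eps_n\ge c/\sqrt2>\eps$, so $n_0>d+t$. Each of the three
expressions in the theorem is also at least $d+t$. Hence Theorem~\ref{t:rate} applies at
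all the relevant sample sizes.

We have $K=O_\alpha(1)$, and $L=O_\alpha(1)$ unless $\alpha=1/2$. For $\alpha\ge1/2$, we
have $\sigma\le2es$ and
$\sqrt{(d+t)/n}\le\sqrt{s/(\delta n)}\le(s/\delta)^\alpha/n^{1-\alpha}$. Therefore
\[
\eps_n\asymp
\begin{cases}
\sqrt{(d+t)/n}+(s/\delta+\sigma)^\alpha/n^{1-\alpha}&\text{if }\alpha<1/2,\\
\sqrt{(s/\delta+L)/n}&\text{if }\alpha=1/2,\\
(s/\delta)^\alpha/n^{1-\alpha}&\text{if }\alpha>1/2.
\end{cases}
\]
For $\alpha\ne1/2$, solving for $n$ gives the theorem.

For $\alpha=1/2$, let $L_0\eqdef\ln\min\{\ell,\ln(1/\eps)\}$. By \eqref{eq:lower},
$n_0\ge c^2/\eps^2\ge1/\eps$. So $L\ge L_0$ at $n=n_0$, which gives the lower bound.
For the upper bound, write $n=u/\eps^2$ with $u\ge3$. Then $\ln n\le3\ln u\cdot\ln(1/\eps)$,
so $L\le L_0+\ln(3\ln u)$ and
\[\eps_n^2\le C\eps^2\cdot\frac{s/\delta+L_0+\ln(3\ln u)}u.\]
This is at most $\eps^2$ whenever $u$ exceeds a large constant multiple of $s/\delta+L_0$.
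\end{proof}

\section{Proof of Lemma~\ref{l:scale}}\label{app:scale}

\begin{proof}
Write $D=D(r)$. Let $Z$ be the supremum of $|N(A)-\lambda(A)|$ over the events with
$\lambda(A)\le r$; we may assume that there are such events. Fix the sample, and let
$\mathcal T$ be the family of their traces on it. Every member of $\mathcal T$ has size at
most $R\eqdef r+Z$. For $0<\eta\le1$, let $M=M(\eta)$ be the largest size of a subfamily
whose pairwise symmetric differences have size at least $\eta R$. We claim that
\begin{equation}\label{eq:packing}
\ln M(\eta)\le CD\ln(e/\eta).
\end{equation}
We may assume that $M\ge2$, and hence that $\eta R\le n$. The packing theorem of
\citet{Haussler} gives $M\le e(d+1)\bigl(2en/(\eta R)\bigr)^d$. Since $R\ge r$, this
yields $\ln M\le Cd\ln(e+n/r)\ln(e/\eta)$.

For the bound in terms of $s$, we combine the sampling argument of \citet{Dudley} with
Lemma~\ref{l:FT}. Keep each index independently with probability
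$\min\{1,3\ln M/(\eta R)\}$. Two given members of the subfamily become equal with
probability at most $M^{-3}$, so all members remain distinct with probability at least
$3/4$. Each member retains more than $k\eqdef12\ln M/\eta$ indices with probability at
most $1/4$. So with probability at least $1/2$, at least half of the members retain at
most $k$ indices. Some outcome has both properties, and Lemma~\ref{l:FT} gives
\[M/2\le\binom{s+\lfloor k\rfloor}s\le\bigl(e(1+k/s)\bigr)^s.\]
With $x=(\ln M)/s$, this implies $e^x\le2e(1+12x/\eta)\le26e\cdot e^{x/2}/\eta$. Hence
$\ln M\le2s\ln(26e/\eta)$, which proves \eqref{eq:packing}.

Let $\xi_1,\ldots,\xi_n$ be independent uniform signs. Dudley's entropy bound
\citep[Chapter~13]{BLM} and \eqref{eq:packing} give
\[\E_\xi\max_{T\in\mathcal T}\Bigl|\sum_{i\in T}\xi_i\Bigr|
\le C\sqrt R\int_0^1\sqrt{1+\ln M(y^2)}\,dy\le C\sqrt{RD}.\]
By symmetrization \citep[Lemma~11.4]{BLM}, $\E Z$ is at most twice the expectation of the
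left-hand side. Jensen's inequality then gives $\E Z\le C\sqrt{D(r+\E Z)}$, and so
$\E Z\le C(\sqrt{rD}+D)$. Finally, the functions $\pm(1_A-\mu(A))$ are centered, are
bounded by $1$, and have variance at most $r/n$. By Bousquet's form of Talagrand's
inequality \citep[Theorem~12.5]{BLM}, with probability at least $1-e^{-u}$,
\[Z\le\E Z+\sqrt{2u(r+2\E Z)}+u\le C\bigl(\sqrt{r(D+u)}+D+u\bigr).\qedhere\]
\end{proof}

\section{Proof of Lemma~\ref{l:binom}}\label{app:binom}

\begin{proof}
The fourth central moment of $Y$ is at most $3v^2+v\le5v^2$. So Paley--Zygmund, applied to
$(Y-\E Y)^2$ with $a=1/4$, bounds the probability in the first item from below by
$9/80>1/10$.

For the second item, let $p$ be the success probability, and let
$\psi(\tau)\eqdef\ln\E e^{\tau(Y-\E Y)}$. For $|\tau|\le1$, the second derivative
$\psi''(\tau)=ve^\tau/(1-p+pe^\tau)^2$ lies in $[v/e,ev]$. Hence
$v\tau^2/(2e)\le\psi(\tau)\le ev\tau^2/2$ in this range. Take
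$\tau=\pm\frac14\sqrt{u/v}$, so that $|2\tau|\le1$. Paley--Zygmund, applied to
$e^{\tau(Y-\E Y)}$ with $a=1/2$, gives
\[\Pr\bigl[\tau(Y-\E Y)\ge\psi(\tau)-\ln2\bigr]\ge\tfrac14e^{-\psi(2\tau)}
\ge\tfrac14e^{-eu/8}>e^{-u}.\]
Since $u\ge120$, we have $\psi(\tau)-\ln2\ge u/(32e)-\ln2\ge u/200$. Dividing by $|\tau|$
gives a deviation of at least $\sqrt{uv}/50$ in the direction of $\tau$.
\end{proof}

\end{document}
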